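\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}

\title{\LARGE \bf Centred and Isotropic Exploration Using Robust MPC:\\ A Variance Back-Off Suffices for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much the constraints of a Model Predictive Control (MPC) policy must be tightened to keep a Centred and Isotropic (CI) exploration of fixed size feasible at every step. We consider known linear systems and back-off sets that are convex and symmetric. For a time-invariant system with a compact back-off set, we prove that a chance constraint is enough. If a linear feedback with Gaussian exploration stays in the set with stationary probability $29/30$, then a nonlinear feedback stays in it forever, for every exploration in a fixed ellipsoid and for a CI exploration of fixed covariance. Both are smaller than the Gaussian exploration by universal constants only. For time-varying systems we prove the same over any finite horizon, under a local condition. With $q$ two-sided linear constraints per step, the covariance obtained is within a factor $O(\log 2q)$ of that of any exploration that is feasible in mean square (at all but a fixed fraction of the steps in the time-varying case). This order is optimal. The general feedback is not shown to be efficiently computable. A closed-form one loses a logarithm of the horizon and a factor equal to the number of inputs.
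\end{abstract}

\section{INTRODUCTION}
Reinforcement Learning (RL) can tune a Model Predictive Control (MPC) scheme for closed-loop performance, while Robust MPC (RMPC) keeps the constraints satisfied~\cite{gros2019,zanon2021}. Deterministic policy gradient methods~\cite{silver2014} do this tuning by perturbing the inputs and fitting a linear compatible advantage function. Under hard constraints the perturbation may fail to be Centred and Isotropic (CI), and the gradient is then biased~\cite{bias}.

Kordabad, Esfahani and Gros~\cite{source} restore a CI exploration by backing off from the constraints. They regard robustness to the whole exploration sequence as needlessly conservative. Their RMPC therefore protects the first input only and shrinks the exploration radius when it has to. It gives no lower bound on that radius, and the variance of the gradient estimate grows as the radius shrinks. This leaves a basic question open: which back-off is needed to explore with a fixed covariance at every step?

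Two answers are standard. Tubes and affine disturbance feedback~\cite{mayne2005,goulart2006} give hard guarantees, with a back-off equal to the $\ell_1$ norm of an impulse response~\cite{dahleh1987}. Stochastic MPC~\cite{mesbah2016} backs off by a few standard deviations, i.e., by the much smaller $\ell_2$ norm, but violates the constraints from time to time. A safety filter~\cite{wabersich2018} removes these violations, but it alters the exploration. Nonlinear feedback is known to improve on the $\ell_1$ bound in examples~\cite{stoorvogel1995}. Randomised policies are also known to have some robustness~\cite{eysenbach2022}, but that result does not concern hard constraints.

In this paper, we prove that the stochastic back-off already gives the robust guarantee, because the exploration enters through the input. Throughout, the linear model is known in advance and the back-off sets are convex and symmetric.
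\begin{itemize}
\item Theorem~\ref{th:local} treats time-varying systems over a finite horizon. It converts Gaussian chance constraints into hard constraints that hold for all bounded explorations. Its hypothesis is local: the violation probabilities are small, and so is their sum when weighted by their squared correlations with any one time step.
\item Theorem~\ref{th:lti} treats time-invariant systems with a compact back-off set. A single stationary chance constraint yields a robust control invariant set. The constants do not depend on the dimensions, the time constants or the shape of the set.
\item Theorem~\ref{th:opt} treats $q$ two-sided linear constraints per step. It compares the result with every exploration that is feasible in mean square, including projected, variable-radius and non-CI ones. The loss in covariance is $O(\log 2q)$, at every step for time-invariant systems with a bounded polytope, and at most steps otherwise.
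\end{itemize}
Examples show that the logarithm is necessary and that affine feedback cannot give these results.

The proofs borrow from discrepancy theory. The backward recursion of sets is that of robust invariance~\cite{bertsekas1972}, and Banaszczyk~\cite{banaszczyk1998} analysed a similar one using the Gaussian measure. His hypothesis would require the entire trajectory to be feasible with probability $1/2$, which fails on long horizons. The idea of following a nearly invariant density through rearrangements comes from the recent proofs of the Koml\'os conjecture~\cite{gfl,kl}, which choose signs offline. The particular rearrangement used here is a continuous form of order shattering~\cite{ars}. Lemma~\ref{lem:glue} is a Gaussian relative of Lieb's eigenvalue inequality~\cite{lieb1983}. What we add is a causal version for vector inputs, its combination with the Gaussian correlation inequality, and the consequences for control.

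The rest of the paper is organised in six parts. Section~\ref{sec:back} states the problem. Section~\ref{sec:tree} constructs the scenario trees behind the RMPC, and Section~\ref{sec:feas} derives the feasibility theorems from them. Section~\ref{sec:pg} treats optimality and the policy gradient. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}
Consider a system $s_{t+1}=A_ts_t+B_ta_t+w_t$ with $s_t\in\R^n$ and $a_t\in\R^m$. An MPC or RMPC policy $\pi_\theta$ handles the disturbance $w_t$ and satisfies tightened constraints. Let $\bar s_t$ be the state that this policy would reach without exploration. We write $s_t=\bar s_t+x_t$ and apply $a_t=\pi_\theta(s_t-x_t)+v_t$. The deviation $z_t=(x_t,v_t)$ then obeys:
\begin{align}\label{eq:dev}
x_{t+1}=A_tx_t+B_tv_t,\qquad x_0=0 .
\end{align}
It is known to the controller and does not depend on $w$.

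The original constraints hold as long as the deviation stays within the back-off. We describe the back-off by closed convex sets that are symmetric about the origin, and from now on call these sets the constraints. For example, a back-off $b$ on a linear constraint with normal $c$ becomes $|c^\top z_t|\le b$. Symmetry is a restriction, since it excludes large excursions towards the safe side.

We split $v_t=u_t+e_t$, where $u_t$ is determined by the past and $e_t$ is the exploration.
\begin{Definition}
The exploration is CI with covariance $\Sigma_t$ if $\E[e_t\,|\,\mathrm{past}]=0$ and $\E[e_te_t^\top|\,\mathrm{past}]=\Sigma_t$, where the matrices $\Sigma_t$ are fixed in advance.
\end{Definition}
For $\Sigma_t=pI$ this is the notion of~\cite{source}. Any $\Sigma_t\succ0$ reduces to that case by a change of input coordinates.

We write $\gamma$ for the standard Gaussian measure and $\Ball$ for the closed Euclidean unit ball, in any dimension. A set $C$ is called \emph{wide} if it is convex, $C=-C$ and $\gamma(C)\ge1/2$.
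\begin{Definition}\label{def:sus}
Matrices $S_t\in\R^{m\times m}$ are \emph{sustainable} if there is a rule with the following property. At each time, given $\zeta_0,\dots,\zeta_{t-1}$, it returns an input $u_t$ and a wide set $C_t\subset\R^m$. All constraints hold under $v_t=u_t+S_t\zeta_t$, for every sequence of choices $\zeta_t\in C_t$.
\end{Definition}

We use four known facts.
\begin{itemize}
\item[(F1)] For convex sets and $\mu\in[0,1]$, $\gamma(\mu C+(1-\mu)C')\ge\gamma(C)^\mu\gamma(C')^{1-\mu}$ \cite{prekopa}.
\item[(F2)] If $\gamma(C)\ge1/2$, then $\gamma(C+r\Ball)\ge\gamma((-\infty,r])$ \cite{borell}.
\item[(F3)] For any centred Gaussian vector $\xi$ and closed symmetric convex sets $P_1,\dots,P_N$, $\Pb(\xi\in\bigcap_kP_k)\ge\prod_k\Pb(\xi\in P_k)$ \cite{royen}.
\item[(F4)] For a Borel function $g\ge0$, its decreasing rearrangement $g^\downarrow$ on $(0,1)$ is defined by
\[
g^\downarrow(\sigma)>\tau\iff\gamma(g>\tau)>\sigma,\qquad\tau\ge0 .
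\]
The map $g\mapsto g^\downarrow$ fixes constants, preserves $L^2$ norms and does not increase $L^2$ distances \cite{crandall}.
\end{itemize}

The following lemma shows that Definition~\ref{def:sus} provides both kinds of exploration that we need.
\begin{Lemma}\label{lem:wide}
A wide set $C\subset\R^m$ contains $\frac23\Ball$. It also supports a symmetric distribution with finitely many atoms and covariance $I/25$.
\end{Lemma}
\begin{proof}
If $C$ missed a point of $\frac23\Ball$, separation and symmetry would place it in a slab of half-width $2/3$. That slab has measure below $0.496$, which proves the first claim. Hence $5C\supset C+\frac83\Ball$, and (F2) gives $\gamma(5C)>0.99$. Choose a compact symmetric $C'\subset5C$ with $\gamma(C')>59/60$.

Suppose that $I\notin\mathrm{conv}\{\xi\xi^\top:\xi\in C'\}$. Then there is a symmetric $W\neq0$ such that $Y=\xi^\top W\xi-\mathrm{tr}\,W$ is negative on $C'$. Let $\omega_j$ be the eigenvalues of $W$. Under $\gamma$ we have $\E Y=0$, $\E Y^2=2\sum\omega_j^2$ and
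\[
\E Y^4=48\textstyle\sum\omega_j^4+12(\sum\omega_j^2)^2\le15(\E Y^2)^2 .
\]
The H\"older and Cauchy--Schwarz inequalities give:
\[
\tfrac1{15}\E Y^2\le(\E|Y|)^2=4(\E Y_+)^2\le4\,\E Y^2\,\gamma(Y>0).
\]
So $\gamma(Y>0)\ge1/60$, contradicting the choice of $C'$. (This moment argument is as in~\cite{he2008}.) Thus $I$ is a finite convex combination of matrices $\xi\xi^\top$ with $\xi\in C'$. Split each weight equally between $\pm\xi/5$.
\end{proof}
Sustainable matrices $S_t$ therefore give robustness to all $e_t\in\frac23S_t\Ball$. They also give a feasible CI exploration with covariance $S_tS_t^\top/25$. Neither needs a projection.

\section{RMPC scenario trees}\label{sec:tree}
In this section, we work with sequences $\xi=(\xi_0,\dots,\xi_{T-1})$ of vector blocks, whose dimensions may differ. Norms and inner products of functions are those of $L^2(\gamma)$. The operators $\nabla_t$ and $\E_t$ differentiate and integrate in the block $\xi_t$ only. We write $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$.
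\begin{Definition}
A \emph{tree with room} $r\in\R_+^T$ is a nonempty set $\mathcal T$ of sequences such that, for every $t$ and every $\xi\in\mathcal T$, the set of continuations
\[
\{\xi'_t:\ \xi'\in\mathcal T,\ \xi'_{<t}=\xi_{<t}\}
\]
contains a translate of $r_tC$ for some wide set $C$.
\end{Definition}
The translate and the set $C$ may depend on $\xi_{<t}$. A tree with room $r$ also has every smaller room.
\begin{Lemma}\label{lem:mix}
If $\mathcal T,\mathcal T'$ have rooms $r,r'$ and $\mu\in[0,1]$, then $\mu\mathcal T+(1-\mu)\mathcal T'$ has room $r''=\mu r+(1-\mu)r'$.
\end{Lemma}
\begin{proof}
A prefix of the sum is a combination of two prefixes. Its continuations contain a translate of $\mu r_tC+(1-\mu)r_t'C'$, with $C,C'$ wide. This set equals $r_t''C''$, where $C''$ is a convex combination of $C$ and $C'$. By (F1), $C''$ is wide.
\end{proof}

The next lemma builds a tree from a function that depends weakly on the individual blocks.
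\begin{Lemma}\label{lem:rear}
Let $P$ be convex. Let $\varphi\ge0$ be a Borel function that vanishes outside $P$, with $\|\varphi\|=1$, and set $d_t=\|\varphi-\E_t\varphi\|$. Let $\mathcal R\subset\{0,1\}^T$ be the set of binary rooms of trees contained in $P$. Then there is $p\in\mathrm{conv}\,\mathcal R$ with:
\begin{align}\label{eq:p}
p_t\ge\tfrac18-\tfrac98d_t^2\qquad\text{for all }t.
\end{align}
\end{Lemma}
\begin{proof}
Set $F_T=\varphi$. For $t=T-1,\dots,0$, let $F_t(\xi_{<t};\sigma_t,\dots,\sigma_{T-1})$ be the decreasing rearrangement of $F_{t+1}$ in the block $\xi_t$, the other variables being fixed. This defines a function $\varphi^*=F_0$ on $(0,1)^T$.

By (F4) and Fubini's theorem, the map $\varphi\mapsto\varphi^*$ preserves norms and does not increase distances, with the Lebesgue measure on $(0,1)^T$. Also, a function that does not depend on $\xi_t$ is mapped to one that does not depend on $\sigma_t$.

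Fix $\sigma$ with $\varphi^*(\sigma)>0$. Set $P^T=P$ and:
\[
P^t=\big\{\xi_{<t}:\ \gamma\{\xi_t:(\xi_{<t},\xi_t)\in P^{t+1}\}>\sigma_t\big\}.
\]
By (F1) and backward induction, every $P^t$ is convex. By (F4) and backward induction, $F_t(\cdot\,;\sigma_t,\dots,\sigma_{T-1})$ vanishes outside $P^t$. Hence the empty prefix belongs to $P^0$.

Consider the sequences with $\xi_{<t}\in P^t$ for all $t\le T$. They form a nonempty subset of $P$, in which the continuations at time $t$ are a convex set $D$ with $\gamma(D)>\sigma_t$. If $\sigma_t\ge3/4$, then $D\cap(-D)$ is wide. So the vector $r(\sigma)$ with entries $r_t(\sigma)=1\{\sigma_t\ge3/4\}$ lies in $\mathcal R$.

Let $p$ be the mean of $r(\sigma)$ under the probability density $(\varphi^*)^2$, so that $p\in\mathrm{conv}\,\mathcal R$. The function $g=(\E_t\varphi)^*$ does not depend on $\sigma_t$. It satisfies $\|g\|^2=1-d_t^2$ and $\|\varphi^*-g\|\le d_t$. Therefore:
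\[
\frac{1-d_t^2}{4}=\int_{\sigma_t\ge3/4}g^2\,d\sigma\le2p_t+2d_t^2,
\]
which is \eqref{eq:p}.
\end{proof}

We now obtain such a function for many constraints from one function per constraint.
\begin{Lemma}\label{lem:glue}
Let $P_1,\dots,P_N$ be closed symmetric convex sets. Let $\varphi_k\ge0$ be bounded and Lipschitz, vanishing outside $P_k$, with $\|\varphi_k\|=1$. Let $\lambda$ be a probability vector with
\[
\textstyle\sum_t\lambda_t\sum_k\|\nabla_t\varphi_k\|^2\le\frac1{100}.
\]
Then there is a Borel $\varphi\ge0$, vanishing outside $P=\bigcap_kP_k$, with $\|\varphi\|=1$ and $\sum_t\lambda_t\|\varphi-\E_t\varphi\|^2\le\frac1{50}$.
\end{Lemma}
\begin{proof}
Consider the stationary Gaussian Markov chain
\[
\xi_t^{(j+1)}=e^{-\lambda_t}\xi_t^{(j)}+\sqrt{1-e^{-2\lambda_t}}\;\nu_t^{(j)},
\]
driven by independent standard Gaussian vectors $\nu_t^{(j)}$. Its transition operator $U$ multiplies the Hermite polynomial of multi-index $\alpha$ by $\exp(-\sum_t\lambda_t|\alpha_t|)$, where $|\alpha_t|$ is the degree in block $t$. So $U$ is self-adjoint and positive semidefinite.

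Write $\hat\varphi(\alpha)$ for the orthonormal Hermite coefficients. Since $\|\nabla_t\varphi_k\|^2=\sum_\alpha|\alpha_t|\,\hat\varphi_k(\alpha)^2$, Jensen's inequality gives:
\begin{align}\label{eq:jensen}
\langle\varphi_k,U\varphi_k\rangle\ge\exp\Big(-\sum_t\lambda_t\|\nabla_t\varphi_k\|^2\Big).
\end{align}
For a closed set $D$, let $U_D=1_DU1_D$ and
\[
\kappa_j(D)=\Pb(\xi^{(0)},\dots,\xi^{(j)}\in D)=\langle1_D,U_D^j1_D\rangle .
\]
We have $0\le\varphi_k\le\|\varphi_k\|_\infty1_{P_k}$, and $U$ preserves positivity. Applying Jensen's inequality to the spectral measure of $U_{P_k}$, we obtain:
\[
\|\varphi_k\|_\infty^2\,\kappa_j(P_k)\ge\langle\varphi_k,U_{P_k}^j\varphi_k\rangle\ge\langle\varphi_k,U\varphi_k\rangle^j .
\]
Fact (F3), applied to the Gaussian vector $(\xi^{(0)},\dots,\xi^{(j)})$, gives:
\[
\|U_P\|^j\ge\kappa_j(P)\ge\textstyle\prod_k\kappa_j(P_k).
\]
Take $j$-th roots, let $j\to\infty$ and use \eqref{eq:jensen}. This yields $\|U_P\|\ge e^{-1/100}>0.99$. Hence some $\varphi$ of unit norm, vanishing outside $P$, has $\langle\varphi,U\varphi\rangle\ge0.99$. Replacing $\varphi$ by $|\varphi|$ preserves this inequality.

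Finally, let $\Lambda(\alpha)=\sum_t\lambda_t1\{\alpha_t\ne0\}\in[0,1]$. The eigenvalue of $U$ at $\alpha$ is at most $e^{-\Lambda(\alpha)}\le1-\Lambda(\alpha)/2$. Therefore:
\[
\sum_t\lambda_t\|\varphi-\E_t\varphi\|^2=\sum_\alpha\Lambda(\alpha)\hat\varphi(\alpha)^2\le0.02 .\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:tree}
Let $P_k$ and $\varphi_k$ be as in Lemma~\ref{lem:glue}. Let $J$ be a nonempty set of times with $\sum_k\|\nabla_t\varphi_k\|^2\le1/100$ for each $t\in J$. Then $\bigcap_kP_k$ contains a tree with room $1/10$ at every $t\in J$.
\end{Proposition}
\begin{proof}
Let $\lambda$ be a probability vector supported on $J$. Lemmas~\ref{lem:glue} and~\ref{lem:rear} give $p\in\mathrm{conv}\,\mathcal R$ with $\lambda^\top p\ge\frac18-\frac9{400}>\frac1{10}$. The set $\mathcal R$ is finite and does not depend on $\lambda$. By the minimax theorem, a single $p\in\mathrm{conv}\,\mathcal R$ has $p_t\ge1/10$ for all $t\in J$. By Lemma~\ref{lem:mix} and the convexity of $\bigcap_kP_k$, this set contains a tree with room $p$.
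\end{proof}

\section{Ensuring feasibility at every step}\label{sec:feas}
We compare with a Gaussian \emph{reference} exploration:
\begin{align}\label{eq:ref}
v_t=K_tx_t+S_t\xi_t,\qquad\xi_t\sim\mathcal N(0,I)\ \text{independent}.
\end{align}
It is used only for the design and may violate the constraints.

Let the horizon $T$ be finite and let the constraints be $y_k\in Y_k$, $k=1,\dots,N$. Each $y_k$ is a linear, possibly vector-valued, function of $(z_0,\dots,z_{T-1})$. Each $Y_k$ is closed, convex and symmetric. Under \eqref{eq:ref} we have $y_k=\sum_tH_{k,t}\xi_t$, with covariance $R_k=\sum_tH_{k,t}H_{k,t}^\top$. Define:
\begin{align}
\delta_k=\Pb(y_k\notin Y_k),\qquad\iota_{k,t}=\big\|(R_k^+)^{1/2}H_{k,t}\big\|^2,
\end{align}
where $^+$ is the pseudo-inverse and the norm is the spectral norm. The number $\iota_{k,t}\in[0,1]$ is the largest squared correlation between linear functions of $y_k$ and of $\xi_t$.

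\begin{theorem}\label{th:local}
Suppose that $\delta_k\le1/30$ for every $k$ and that:
\begin{align}\label{eq:local}
\sum_k\delta_k\,\iota_{k,t}\le\frac1{30}\qquad\text{for every }t.
\end{align}
Then the matrices $S_t/20$ are sustainable. In particular, one causal feedback satisfies all the constraints for every sequence $e_t\in\frac1{30}S_t\Ball$, and for a CI exploration with covariance $10^{-4}S_tS_t^\top$.
\end{theorem}
\begin{proof}
Constraints with $R_k=0$ hold trivially and can be dropped. The vector $\tilde y_k=(R_k^+)^{1/2}y_k$ is standard Gaussian on the range of $R_k$. On that range the constraint reads $\tilde y_k\in\tilde Y_k$, where $\tilde Y_k$ is closed, convex and symmetric, with measure $1-\delta_k\ge29/30$. A slab of half-width $2$ has measure below $0.955$, so $\tilde Y_k\supset2\Ball$. Define:
\begin{align}\label{eq:psi}
\psi_k(\tilde y)=\big(1-\tfrac12\mathrm{dist}(\tilde y,\tilde Y_k)\big)_+ .
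\end{align}
This function is $\frac12$-Lipschitz, equals $1$ on $\tilde Y_k$, and vanishes outside $\tilde Y_k+2\Ball\subset2\tilde Y_k$. Hence:
\begin{align}\label{eq:energy}
\frac{\E|\nabla\psi_k(\tilde y_k)|^2}{\E\psi_k(\tilde y_k)^2}\le\frac{\delta_k}{4(1-\delta_k)}\le\frac{30}{116}\,\delta_k .
\end{align}
Let $\varphi_k(\xi)$ be $\psi_k(\tilde y_k)$ divided by its $L^2$ norm, and let $P_k=\{\xi:y_k\in2Y_k\}$. The chain rule, \eqref{eq:energy} and \eqref{eq:local} give $\sum_k\|\nabla_t\varphi_k\|^2\le1/116$ for every $t$.

Proposition~\ref{prop:tree} provides a tree with room $1/10$ in $\bigcap_kP_k$. Halving it gives a tree with room $1/20$ on which $y_k\in Y_k$ for all $k$. The continuations of a prefix of this tree contain $\bar\xi_t+\frac1{20}C_t$, with $C_t$ wide. We take $u_t=K_tx_t+S_t\bar\xi_t$. Any choice $\zeta_t\in C_t$ then corresponds to $\xi_t=\bar\xi_t+\zeta_t/20$, which stays in the tree. The last claims follow from Lemma~\ref{lem:wide}.
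\end{proof}
A union bound would ask for $\sum_k\delta_k<1$, which fails on long horizons. Condition \eqref{eq:local} counts a constraint at time $t$ only to the extent that $\xi_t$ influences it. For time-invariant systems, it can be replaced by one chance constraint.

\begin{theorem}\label{th:lti}
Let $A_t=A$ and $B_t=B$, and let the constraint be $z_t\in Z$, with $Z$ compact, convex and symmetric. Let $K$ and $S$ be such that, with $A_K=A+BK$, the series
\[
X=\textstyle\sum_{j\ge0}A_K^jBSS^\top B^\top(A_K^j)^\top
\]
converges. Suppose that, for independent $x\sim\mathcal N(0,X)$ and $\xi\sim\mathcal N(0,I)$:
\begin{align}
\Pb\big((x,Kx+S\xi)\in Z\big)\ge29/30 .
\end{align}
Then there is a compact convex set $\Omega\ni0$ and, for each $x\in\Omega$, an input $u(x)$ and a wide set $C(x)$ such that:
\begin{align}\label{eq:inv}
(x,v)\in Z,\quad Ax+Bv\in\Omega,\quad\forall v\in u(x)+\tfrac1{20}SC(x).
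\end{align}
In particular, $S/20$ is sustainable for all time.
\end{theorem}
\begin{proof}
Fix a horizon $T$. Prepend a Gaussian block $\xi_{-1}\in\R^n$ and start \eqref{eq:ref} from $x_0=X^{1/2}\xi_{-1}$. Every $z_k$ then has the law $\mathcal N(0,M)$, where $M=\sum_{j\ge0}G_jG_j^\top$ and
\[
G_0=\begin{bmatrix}0\\S\end{bmatrix},\qquad G_j=\begin{bmatrix}I\\K\end{bmatrix}A_K^{j-1}BS\quad(j\ge1).
\]
For $0\le t\le k$, the derivative of $z_k$ with respect to $\xi_t$ is $G_{k-t}$. It is zero for $t>k$.

Let $W=(M^+)^{1/2}$. Define $\psi$ by \eqref{eq:psi} for the whitened constraint, and let $\varphi_k$ be $\psi(Wz_k)$ normalised, for $0\le k<T$. All the $Wz_k$ have the law of one standard Gaussian vector $\tilde z$ on the range of $M$. So, for $t\ge0$:
\begin{align*}
\sum_k\|\nabla_t\varphi_k\|^2&\le\frac{\sum_{j\ge0}\E|G_j^\top W\nabla\psi(\tilde z)|^2}{\E\psi(\tilde z)^2}\\
&=\frac{\E|\nabla\psi(\tilde z)|^2}{\E\psi(\tilde z)^2}\le\frac1{116},
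\end{align*}
by \eqref{eq:energy}. Apply Proposition~\ref{prop:tree} with $J=\{0,\dots,T-1\}$ and halve the tree. Let $\mathcal T$ be its subtree for one value of $\xi_{-1}$. By Lemma~\ref{lem:mix} and symmetry, $\frac12\mathcal T+\frac12(-\mathcal T)$ starts from $x_0=0$, has room $1/20$ at each $t\in J$, and satisfies $z_t\in Z$.

We now let the horizon grow. For a closed convex $O\subset\R^n$, let $C_O(x,u)$ be the set of $\zeta$ such that both inputs $v=u\pm S\zeta/20$ satisfy $(x,v)\in Z$ and $Ax+Bv\in O$. This set is convex and symmetric. Define:
\[
\Gamma(O)=\{(x,u):\gamma(C_O(x,u))\ge1/2\}.
\]
The set $\Gamma(O)$ is convex by (F1) and closed by Fatou's lemma. It lies in $Z$, since $u$ is the midpoint of two feasible inputs. Hence it is compact.

Let $\Omega_0=\R^n$, and let $\Omega_{j+1}$ be the projection of $\Gamma(\Omega_j)$ onto $x$. These sets decrease with $j$. By backward induction, a prefix of length $t$ of the tree above leads to a state in $\Omega_{T-t}$. So $0\in\Omega_T$ for every $T$.

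Put $\Omega=\bigcap_j\Omega_j$. For $x\in\Omega$, the sets $\{u:(x,u)\in\Gamma(\Omega_j)\}$ are nonempty, compact and nested, so they share a point $u(x)$. The set $C(x)=\bigcap_jC_{\Omega_j}(x,u(x))$ is a decreasing intersection of wide sets. It is therefore wide, and it satisfies \eqref{eq:inv}.
\end{proof}

Theorem~\ref{th:lti} tells an RMPC that protects only its first input $u_0$ what to protect. It should require $(x,u_0+e)\in Z$ and $Ax+B(u_0+e)\in\Omega$ for all $e\in\frac1{30}S\Ball$. These conditions are recursively feasible on $\Omega$, so the radius never has to be reduced.

It is essential that the perturbation enters through the input. For an uncontrollable mode $x^+=(1-\epsilon)x+w$, the standard deviation is of order $\epsilon^{-1/2}$, while the worst case over $|w|\le1$ is $\epsilon^{-1}$.

\section{Optimal back-off and policy gradient}\label{sec:pg}
In this section, the constraints are $|c_{i,t}^\top z_t|\le1$ for $i=1,\dots,q$. A \emph{benchmark} is any square-integrable random trajectory of \eqref{eq:dev} with:
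\begin{align}\label{eq:ms}
\E(c_{i,t}^\top z_t)^2\le1\qquad\text{for all }i,t .
\end{align}
Every exploration that satisfies the hard constraints is a benchmark, provided it has second moments. For a second-moment matrix of $(x,v)$, we write:
\begin{align}\label{eq:schur}
M=\begin{bmatrix}M_{xx}&M_{xv}\\M_{vx}&M_{vv}\end{bmatrix},\quad
\begin{aligned}K(M)&=M_{vx}M_{xx}^+,\\ \Sigma(M)&=M_{vv}-K(M)M_{xv}.\end{aligned}
\end{align}
With $M_t=\E z_tz_t^\top$, the matrix $\Sigma(M_t)$ is the \emph{excitation} of the benchmark. It is the second moment of the part of $v_t$ that is not linear in $x_t$. It dominates the mean conditional covariance of $v_t$ given the past.

\begin{theorem}\label{th:opt}
Consider any benchmark.

(i) Let $T$ be finite and $\Sigma_t=\Sigma(M_t)$. There are numbers $\ell_t\ge0$ with $\sum_t\ell_t\le qT$ such that, for every $L\ge1$, the square roots of
\begin{align}\label{eq:opt}
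\frac{\vartheta_t\,\Sigma_t}{800\ln(30L)},\qquad\vartheta_t=\min\{1,L/\ell_t\},
\end{align}
are sustainable.

(ii) Let the system and the constraints be time-invariant, let the constraints define a bounded polytope, and let the benchmark run for all time. Let $M$ be a limit point of $\frac1T\sum_{t<T}M_t$. Then the square root of $\Sigma(M)/(800\ln(30q))$ is sustainable for all time, by a time-invariant state feedback.
\end{theorem}
For $L=q/\epsilon$ with $\epsilon\in(0,1]$, we have $\vartheta_t=1$ at all but $\epsilon T$ steps. For $L=q$, the average of $1/\vartheta_t$ is at most $2$.
\begin{proof}
By \eqref{eq:schur}, with $K=K(M)$:
\begin{align}\label{eq:dec}
M=\begin{bmatrix}I\\K\end{bmatrix}M_{xx}\begin{bmatrix}I\\K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&\Sigma(M)\end{bmatrix}.
\end{align}

(i) Take $K_t=K(M_t)$ and $S_t=\Sigma_t^{1/2}$ in \eqref{eq:ref}. By \eqref{eq:dec} and induction on $t$, this reference has the same second moments $M_t$ as the benchmark. Number the $qT$ constrained outputs by $k$ and write $y_k=\sum_th_{k,t}^\top\xi_t$. By \eqref{eq:ms}:
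\begin{align}\label{eq:rows}
\textstyle\sum_t|h_{k,t}|^2\le1\qquad\text{for every }k.
\end{align}
Set $\ell_t=\sum_k|h_{k,t}|^2$, so that $\sum_t\ell_t\le qT$.

Now multiply $S_t$ by $\sqrt{\vartheta_t}/\rho$, where $\rho^2=2\ln(30L)$. Let $\tau_k=\sum_t\vartheta_t|h_{k,t}|^2\le1$, and drop the constraints with $\tau_k=0$. For the scaled reference:
\[
\delta_k\le e^{-\rho^2/(2\tau_k)}\le\frac{\tau_k}{30L},\qquad\iota_{k,t}=\frac{\vartheta_t|h_{k,t}|^2}{\tau_k}.
\]
The second inequality holds because $\tau^{-1}e^{-\rho^2/(2\tau)}$ increases on $(0,1]$ when $\rho^2\ge2$. Hence $\delta_k\le1/30$ and $\sum_k\delta_k\iota_{k,t}\le\vartheta_t\ell_t/(30L)\le1/30$. Theorem~\ref{th:local} gives \eqref{eq:opt}.

(ii) The polytope is bounded, so \eqref{eq:ms} bounds the matrices $M_t$. Averaging \eqref{eq:dev} over time then gives:
\begin{align}\label{eq:sdp}
M_{xx}=[A\ B]\,M\,[A\ B]^\top,\qquad c_i^\top Mc_i\le1 .
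\end{align}
Take $K=K(M)$ and $S=\Sigma(M)^{1/2}$. By \eqref{eq:dec}, $M_{xx}=A_KM_{xx}A_K^\top+BSS^\top B^\top$. So the series $X$ converges and $X\preceq M_{xx}$. Each constrained output therefore has stationary variance at most $1$. After dividing $S$ by $\rho=\sqrt{2\ln(30q)}$, the violation probability is at most $qe^{-\rho^2/2}=1/30$. Theorem~\ref{th:lti} applies.
\end{proof}
Part (ii) uses only $M\succeq0$ and \eqref{eq:sdp}. A near-optimal covariance for hard constraints can therefore be selected by a semidefinite program.

The feedbacks above are defined through sets that may be costly to compute. The following closed-form one combines the hyperbolic cosine potential of~\cite{spencer1977} with unit-vector control~\cite{gutman1979}.
\begin{Proposition}\label{prop:explicit}
Let $T$ be finite and let a reference \eqref{eq:ref} satisfy \eqref{eq:rows}. Put $\beta=\frac12\sqrt{\ln(2qT)}$ and:
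\begin{align*}
y_k^t&=\textstyle\sum_{j<t}h_{k,j}^\top\xi_j,\quad\omega_{k,t}=\exp\big(4\beta^2\sum_{j\ge t}|h_{k,j}|^2\big),\\
b_t&=\textstyle\sum_k\omega_{k,t+1}\sinh(\beta y_k^t)\,h_{k,t}.
\end{align*}
Set $\xi_t=-b_t/|b_t|+\zeta_t$, where $0/0=0$, and apply $v_t=K_tx_t+S_t\xi_t/(8\beta)$. Then all constraints hold for every sequence $\zeta_t\in\Ball$.
\end{Proposition}
\begin{proof}
The inequality $e^d\le d+e^{d^2}$ gives $\cosh(y+d)\le e^{d^2}\cosh y+d\sinh y$. Let $\Phi_t=\sum_k\omega_{k,t}\cosh(\beta y_k^t)$. Since $|\xi_t|\le2$ and $b_t^\top\xi_t\le0$, we obtain $\Phi_{t+1}\le\Phi_t+\beta b_t^\top\xi_t\le\Phi_t$. Hence $\cosh(\beta y_k^T)\le qTe^{4\beta^2}$, so $|y_k^T|\le8\beta$. The actual outputs are $y_k^T/(8\beta)$.
\end{proof}
With $\zeta_t$ uniform on the unit sphere, this exploration is CI with covariance $S_tS_t^\top/(16m\ln(2qT))$. Theorem~\ref{th:opt} removes the dependence on $m$ and $T$.

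We now turn to the gradient. Consider a noise-free plant $s_{t+1}=f(s_t,a_t)$ with a fixed initial state and a finite horizon. Let $\bar z_t=(\bar s_t,\bar a_t)$ be the closed-loop trajectory of $\pi_\theta$, and let $Q_t$ be its action-value functions. We assume that $f$, the $Q_t$ and the constraint functions are $C^2$ near this trajectory. Let $A_t,B_t$ be the Jacobians of $f$, and let $c_{i,t}$ be the gradients of the constraint functions, along $\bar z_t$.

The deterministic policy gradient is $\sum_t\nabla_\theta\pi_\theta(\bar s_t)\,g_t$, where $g_t=\nabla_aQ_t(\bar z_t)$, so the task is to estimate $g_t$. We assume that the critic returns $\hat Q_t=Q_t(s_t,a_t)+\varepsilon_t$. The errors $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the exploration. The baseline $\hat V_t$ is a constant with error $\Delta_t=Q_t(\bar z_t)-\hat V_t$.

Take a benchmark with $\Sigma_t\succ0$. Let $v_t=u_t+e_t$ be the CI scheme given by Theorem~\ref{th:opt}(i) and Lemma~\ref{lem:wide}, whose covariance is:
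\[
\Sigma_t'=\frac{\vartheta_t\Sigma_t}{2\cdot10^4\ln(30L)} .
\]
We apply $a_t=\bar a_t+\eta v_t$. The one-episode estimate of the least-squares coefficient of the linear advantage function $g^\top(\eta e_t)$ is:
\begin{align}
\hat g_t=\eta^{-1}(\Sigma_t')^{-1}e_t\,(\hat Q_t-\hat V_t).
\end{align}
\begin{Corollary}
For fixed $T$ and $\eta\to0$, each constraint function differs from its nominal value by at most $\eta+O(\eta^2)$, and:
\begin{align}
\E\hat g_t=g_t+O(\eta),\quad\eta^2\,\mathrm{Cov}(\hat g_t)\to(\sigma^2+\Delta_t^2)(\Sigma_t')^{-1}.
\end{align}
Conversely, let $f$ be affine and let the $Q_t$ be affine with unknown, unrelated coefficients. Then every unbiased estimator of $g_t$ from $N$ independent episodes of the benchmark, scaled by $\eta$, has covariance at least $\sigma^2\Sigma_t^{-1}/(N\eta^2)$.
\end{Corollary}
\begin{proof}
The scheme has finitely many trajectories. Hence $(s_t,a_t)=\bar z_t+\eta z_t+O(\eta^2)$ uniformly, which gives the first claim. It also gives:
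\[
\hat Q_t-\hat V_t=\Delta_t+\varepsilon_t+\eta\big(\nabla_sQ_t^\top x_t+g_t^\top(u_t+e_t)\big)+O(\eta^2).
\]
The vectors $x_t$ and $u_t$ are determined by the past, and $e_t$ is CI. Both moment formulas follow.

In the affine model, the Fisher information for $(\nabla_sQ_t,g_t)$ is $N\eta^2M_t/\sigma^2$, even if the intercept is known. Its Schur complement for $g_t$ is $N\eta^2\Sigma_t/\sigma^2$. The Cram\'er--Rao inequality gives the last claim.
\end{proof}
Thus, with an exact baseline and $L=q$, the scheme comes within a factor $O(\log(2q)/\vartheta_t)$ of the variance bound of the benchmark, even if the benchmark violates the hard constraints.

\section{Examples}\label{sec:ex}
The first example shows that the logarithm in Theorem~\ref{th:opt} is necessary. Let $m=1$ and let the state store the previous $N-1$ inputs, so that $z_t$ lists the last $N$ inputs. Impose $\|z_t\|_1\le\sqrt N$. This amounts to $q=2^{N-1}$ two-sided constraints.

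Applying $\pm\sqrt N$ with a random sign once every $N$ steps satisfies the hard constraints. It has $M=I$ and hence $\Sigma(M)=1$. Now take any feasible CI exploration with constant variance $p$. At each step, $|v_t|\ge\sqrt p$ has positive conditional probability. With positive probability this happens $N$ times in a row, so $N\sqrt p\le\sqrt N$. Therefore:
\[
p\le\frac1N=\frac1{\log_2(2q)} .
\]

The second example shows that the feedback has to be nonlinear. Let $m=1$, and let $H$ be an $n\times n$ Hadamard matrix. The state stores the first $n$ inputs $\mathbf v=(v_0,\dots,v_{n-1})$ and then stays constant. During the next $n$ steps we impose $|(H\mathbf v)_k|\le\sqrt n$, one row per step, so $q=1$.

Independent unit-variance inputs form a benchmark with $\Sigma_t=1$ and $\ell_t\le1$. Theorem~\ref{th:opt}(i) with $L=1$ and Lemma~\ref{lem:wide} then give robustness to all $|e_t|\le1/80$, for every $n$.

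An affine causal feedback has the form $\mathbf v=\mathbf v^0+F\mathbf e$, where $F$ is lower triangular with unit diagonal. If it is robust to $|e_t|\le\eta$, every row of $HF$ has $\ell_1$ norm at most $\sqrt n/\eta$. Since $H^\top H=nI$:
\[
n^2=\mathrm{tr}(H^\top HF)\le\textstyle\sum_{k,j}|(HF)_{kj}|\le n^{3/2}/\eta .
\]
So affine disturbance feedback, which includes tubes with linear feedback, is limited to $\eta\le n^{-1/2}$.

\section{CONCLUSION}\label{sec:conc}
This paper determined, for known linear systems and symmetric back-offs, what it costs to keep a CI exploration feasible at every step. A Gaussian chance constraint can be turned into a hard constraint with a universal loss, for time-invariant systems with a compact back-off set and, under a local condition, for time-varying ones. For a bounded time-invariant polytope with $q$ two-sided constraints, the covariance lost relative to mean-square feasibility is of order $\log 2q$ in the worst case. The numerical constants were not optimised. It remains open whether the feedback of Theorem~\ref{th:lti} can be computed in polynomial time, and whether similar guarantees hold when the linearised dynamics are only revealed online.

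\end{document}
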